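# THE LENGTH OF TRANSFERS WHEN MEN ARE TAKEN IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The multiple-assignment algorithm of Walkup and MacLaren assigns $m$ men to $n$ tasks, restoring optimality by one transfer after each new man. We ask how many moves these transfers must make in all when the qualifications are arbitrary but the men are taken in random order.

If all tasks have the same concave output, then for every $\varepsilon>0$ the transfers can be chosen, with knowledge of the order, so that the expected number of moves is
$$O\big(m^{\varepsilon}\min\{m\sqrt n+n^{3/2}\sqrt m,\ m^{7/5}\}\big).$$
If only the largest load is to be minimized, the same bound is attained on line by an algorithm which knows the qualifications but not the order. For the worst order, a number of moves of order $m^{3/2}$ is known to be unavoidable.

When $m$ is at least a large constant times $n^2$, examples show that our bound is best possible apart from the factor $m^\varepsilon$, and that a bad order can force a constant times $mn$ moves. In the same range, outputs which differ by arbitrarily little can force that many moves even in random order.

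## §1. INTRODUCTION

Walkup and MacLaren [9] consider $m$ men, each qualified for some of $n$ tasks, where the output of a task is a concave function of the number of men on it. They build an optimal assignment of the first $k$ men from one of the first $k-1$ by a single transfer: the new man takes a task, a second man leaves it for another, and so on. The order of the men and the choice among permissible transfers are left free. We ask whether shuffling the men allows the transfers to be short.

A transfer moves at most $n$ men, so $mn$ moves always suffice. For the simple assignment problem, Chaudhuri, Daskalakis, Kleinberg and Lin [3] showed that shortest transfers make $O(m\log m)$ expected moves in random order.

Tasks with a common concave output give the semi-matching problem of Harvey, Ladner, Lovász and Tamir [6], and here the closest earlier work is that of Bernstein, Holm and Rotenberg [1; Theorems 4 and 5]. They keep the largest load exactly minimal, on line and in any order, with $O(m\min\{L\log^2m,\sqrt m\log m\})$ moves, where $L$ is its final value. They also show that some orders force $\Omega(m^{3/2})$ moves, even if qualifications and order are known in advance. A constant number of moves per man is enough if a constant-factor error in the load is tolerated [5]. We know of no earlier bound for exact balancing which gains from a random order.

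The answer turns out to depend on whether the outputs are equal. For $m$ at least a large constant times $n^2$, the number of moves per man on the worst instance is as follows, up to a factor $m^\varepsilon$ in the entry $\sqrt n$ and up to constants elsewhere.

| | worst order | random order |
|---|---|---|
| equal concave outputs | $n$ | $\sqrt n$ |
| arbitrary concave outputs | $n$ | $n$ |

In terms of $m$ alone, shuffling lowers the exponent for equal outputs from $3/2$ to a value between $5/4$ and $7/5$. We do not close this last gap, which concerns $m<n^2$. We count moves only, and make no claim about computing time.

In §2 we collect facts about fractional assignments. In §3 we construct slowly changing assignments, called anchors, which stay near the optimum. In §4 we steer the transfers by the anchors and prove the two upper bounds. In §5 three examples give the lower bounds. The standard probabilistic inequalities used may be found in [2].

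## §2. DEFINITIONS AND PRELIMINARIES

Let $U$ be the set of men, and $\Gamma_j\ne\emptyset$ the set of tasks for which man $j$ qualifies. A *move* is the first placement of a man or a change of his task. Man $j$ is *confined* to a set $R$ of tasks if $\Gamma_j\subseteq R$. For $S\subseteq U$, let $c_S(R)$ be the number of men of $S$ confined to $R$.

THE BALANCED LOADS, $\alpha$. A fractional assignment $y$ of $S$ gives each $j\in S$ a probability distribution $y_j$ on $\Gamma_j$. The load of task $i$ is $\sum_j y_j(i)$. We call $y$ *balanced* if it minimizes the sum of the squared loads. Its loads $\alpha_i(S)$ are then unique.

In a balanced assignment each man uses only his least loaded tasks (see [4] and [1; §3]). It follows that for every real $t$,

$$\Phi_S(t):=\sum_i(\alpha_i(S)-t)^+=\max_R\,\big(c_S(R)-t|R|\big).\tag{1}$$

The sets $\{\alpha>t\}$ and $\{\alpha\ge t\}$ attain the maximum, and every maximizer lies between them. No assignment has a smaller total excess over $t$. Hence $\alpha$ maximizes $\sum_i f(\alpha_i)$ for every concave $f$.

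THE SLACK, $s$. The *slack* of $R$ is $s_S(R)=\sum_{i\in R}\alpha_i(S)-c_S(R)$. It is the amount placed on $R$, in any balanced assignment, by men not confined to $R$. We call $R$ an *upper set* of $S$ if no load outside $R$ exceeds a load inside $R$.

THE DISTANCE, $D$. Suppose each man has a nonempty *list* $a_j\subseteq\Gamma_j$. An ordinary assignment is the case of one-element lists. Put
$$D(a,S)=\min\Big\{\sum_{j\in S}\big(1-y_j(a_j)\big):\ y\text{ balanced for }S\Big\}.$$
Among the minimizers, let $y^{a,S}$ be the one with the least sum of squared entries. For two assignments, $|a-a'|$ is the number of men on whom they differ.

LEMMA 1. If one man is added to $S$, no $\alpha_i$ decreases. Moreover, for every task $i$ and every set $G\subseteq S$, the sum $\sum_{j\in G}y_j^{a,S}(i)$ changes by at most 1.

Proof. Regard a fractional assignment as a flow from men through tasks to a sink. Then $y^{a,S}$ minimizes, in lexicographic order, three separable convex functions of the flow. The difference between the new and old flows is a flow of value 1 from the new man to the sink.

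Suppose this difference contained a directed circuit. Add a small multiple of the circuit to the old flow and subtract it from the new one. None of the three functions, summed over the two flows, increases, and the third strictly decreases. This is impossible. So the difference is acyclic. It therefore sends nothing out of the sink and at most one unit through any task. ∎

A *chain* is a nested family of sets of tasks. The *height* $h(i)$ of a task is the number of members containing it. A task $i\in\Gamma_j$ is *high* for $j$ if $h(i)>\min_{\Gamma_j}h$, and $j$ is *misplaced* if every task on his list is high for him. For $y$ balanced for $S$, summing over the members $R$ of the chain gives

$$\sum_R s_S(R)=\sum_{j\in S}\big(\langle y_j,h\rangle-\min_{\Gamma_j}h\big)\ \ge\ \sum_{j\in S}y_j(\text{tasks high for }j).\tag{2}$$

Let $A\subset B$ be upper sets of $S$ with slack zero, and let $C=B\setminus A$. Write $S[C]$ for the men of $S$ confined to $B$ but not to $A$. Every balanced assignment places exactly these men on $C$. Define $D_C(a,S)$ as $D(a,S)$ was defined, but summing only over $S[C]$. When $C$ is the set of all tasks, $D_C=D$.

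LEMMA 2. There is a chain of at most $|C|$ upper sets of $S$ such that, if $u$ men of $S[C]$ are misplaced, then
$$D_C(a,S)\le u-\sum_R s_S(R).$$
In particular $\sum_Rs_S(R)\le|S[C]|$.

Proof. The tasks of $C$ with a given load $t$ receive a fixed set of men. So the minimization splits into one transportation problem for each $t$, with costs $\kappa_{ij}=0$ for $i\in a_j$ and $\kappa_{ij}=1$ otherwise. Its dual has an integral optimum $g$, of value
$$\sum_j\min_i\big(\kappa_{ij}+g(i)\big)-\sum_j\langle y_j,g\rangle .$$
Here $y$ is balanced, and $i$ runs over the tasks of $\Gamma_j$ in this problem. This value is at most the number of men whose list contains no minimizer of $g$, less $\sum_j(\langle y_j,g\rangle-\min_i g(i))$.

Closing the gaps between the values of $g$ changes no minimizer and does not increase the last sum. Now order $C$ by load and then by $g$. Take for the chain the set $A$ and its unions with the proper top segments of $C$, never separating ties. Men outside $S[C]$ contribute nothing to the middle member of (2), and the lemma follows. ∎

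THE RANDOM ORDER. Give the men independent arrival times, uniform on $[0,1]$, and let $S_p$ be the set of men who have arrived by time $p$. An object is *chosen at time $p$* if it depends only on the qualifications, the arrivals up to $p$, and independent randomization.

For the rest of this section and in §3, $m$ need only be an upper bound on $|U|$, and we assume $n\le m$. We write $F\lesssim G$ for $F\le(K_0\log m)^{K_0}G$, where $K_0$ depends at most on $\varepsilon$. "With high probability" means except with probability $m^{-c}$, for a constant $c$ as large as we need. All costs are polynomially bounded, so such exceptions can be ignored in expectations. Put
$$e(q,\delta)=\sqrt{m\delta}+\frac{\delta\sqrt{mn}}{q(1-q)}.$$

The next lemma expresses the fact that balanced loads scale with time.

LEMMA 3. Fix $r\le1$ and $\delta$ with $1/m\le\delta\le r/2$.

(a) Let $q$ be a fixed time, or the time of the $k$-th arrival for a fixed $k$. Let $R$ be an upper set of $S_q$ chosen at time $q$. With high probability, if $r-\delta\le q<r$ then
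$$s_{S_r}(R)-\tfrac rq\,s_{S_q}(R)\lesssim e(q,\delta).$$

(b) With high probability, for all tasks $i$ and integers $x\ge0$ with $\alpha_i(S_r)\ge x$,
$$x-\alpha_i(S_{r-\delta})\lesssim1+x\delta/r.$$

Proof. (a) Assume $R\neq\emptyset$. Let $t$ be its least load at time $q$, and let $t'=tr/q$. The total load of $R$ equals $t|R|+\Phi_{S_q}(t)$ at time $q$, and is at most $t'|R|+\Phi_{S_r}(t')$ at time $r$. Put $R'=\{i:\alpha_i(S_r)>t'\}$ and $W(\cdot)=c_{S_r}(\cdot)-\frac rq c_{S_q}(\cdot)$. Using $R'$ in (1) at both times, we obtain
$$s_{S_r}(R)-\tfrac rq s_{S_q}(R)\le W(R')-W(R).$$

Given $S_r$, there are at most $n+1$ candidates for $R'$, and the times of the men in $S_r$ are independent and uniform on $[0,r]$. For a fixed candidate and a fixed $q$, $W(R')$ is $r/q\le2$ times the deviation from its mean of a binomial variable with mean $\lesssim m\delta$. So $W(R')\lesssim\sqrt{m\delta}$ for all candidates and all $q$ on a grid of mesh $1/m$. Only $\lesssim1$ men arrive between grid points, so the bound holds for every $q$.

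Given the past at time $q$, the number of men confined to $R$ who arrive in $(q,r]$ is binomial, with mean
$$(r-q)\big(c_U(R)-c_{S_q}(R)\big)/(1-q)\lesssim m\delta.$$
Apart from its deviation from this mean, which is $\lesssim\sqrt{m\delta}$, the quantity $-W(R)$ equals
$$\frac{(r-q)\big(c_{S_q}(R)-q\,c_U(R)\big)}{q(1-q)}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, $|c_{S_q}(R)-qc_U(R)|\lesssim\sqrt{mn}$ for all $q$ and all $2^n$ sets $R$. This proves (a).

(b) Condition on $S_r$, and let $R=\{i:\alpha_i(S_r)\ge x\}$. Men confined to $R$ can supply exactly $x$ to every task of $R$. By Bernstein's inequality, those among them who arrived by time $r-\delta$ still supply at least $x'$ to every task of $R$, where $x-x'\lesssim1+x\delta/r$.

Let $R_1$ be the set of tasks of $R$ with $\alpha_i(S_{r-\delta})<x'$. At least $x'|R_1|$ of these men qualify for a task of $R_1$. A balanced assignment of $S_{r-\delta}$ places them entirely on $R_1$. Hence $R_1$ is empty. ∎

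## §3. THE ANCHORS

An anchor is an assignment of all the men which is close to a balanced assignment at some later time. The main step turns an anchor for a distant time into a better one for a near time.

LEMMA 4. Let $r,\delta$ be as in Lemma 3, let $r-\delta\le p<q<r$ be fixed, and put $\eta=(q-p)/(r-p)$. Let $a$ be an assignment of $U$ chosen at time $p$, and let $N=\mathbf E\,D(a,S_r)$. Then an assignment $a^*$ can be chosen at time $p$ with $\mathbf E|a^*-a|\le2N$ and
$$\mathbf E\,D(a^*,S_q)\lesssim\eta N+\sqrt{nN}+m\delta+n\,e(q,\delta).$$

Proof. We first find good lists of two tasks, and then reduce each list to one task. Men not in $S_p$ keep the task $a_j$. They add at most $m\delta$ to the expected distance, so sums over men below extend over $S_p$ only.

We twice use the following consequence of Bernstein's inequality. Suppose lists are drawn independently, and that of man $j$ differs from a fixed list with probability $\nu_j$. There are at most $(n+1)^n$ height functions. So the largest excess, over all of them, of the number of misplaced men above its mean has expectation

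$$\lesssim n+\Big(n\sum_j\nu_j\Big)^{1/2}.\tag{3}$$

*Step 1: two tasks per man.* Condition on the past at time $p$. Let $\xi_j$ be the expectation of $y_j^{a,S_r}$, and let $\zeta_j$ be its expectation given also $S_q$. Put $N_p=\sum_j(1-\xi_j(a_j))$, so that $\mathbf EN_p\le N$. We claim that

$$\mathbf E\sum_j\mathrm{KL}(\zeta_j\|\xi_j)\lesssim\eta(N_p+1).\tag{4}$$

To see this, draw a task $Y$ from $y^{a,S_r}_j$. The $j$-th term has expectation $I(Y;S_q)$, the mutual information. The indicators $Z_l$ of $l\in S_r$, for $l\notin S_p$, are independent. The set $S_q\setminus S_p$ may be generated by choosing a set $J$ which contains each $l$ independently with probability $\eta$, and keeping those $l\in J$ with $Z_l=1$. By the chain rule and independence, as in Han's inequality,
$$I(Y;S_q)\le \mathbf E_J\, I(Y;Z_J)\le\mathbf E_J\sum_{l\in J}I(Y;Z_l\mid Z_{<l})=\eta\,I(Y;Z).$$
The last information is at most the entropy of $\xi_j$, which is $\lesssim1-\xi_j(a_j)+1/m$. This proves (4).

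We also need the inequality $u^2-v\le4\,\mathrm{KL}(v\|u)$ for Bernoulli parameters $u,v$. It suffices to treat $v<u^2$. Then $w(1-w)\le u(1-v)\le2(u-v)$ on $[v,u]$, and so
$$\mathrm{KL}(v\|u)=\int_v^u\frac{w-v}{w(1-w)}\,dw\ge\frac{u-v}4\ge\frac{u^2-v}{4}.$$

Draw $b_j$ and $b'_j$ independently from $\xi_j$, and give man $j$ the list $\hat b_j=\{b_j,b_j'\}$. Take the chain supplied by Lemma 2 for $D(\hat b,S_q)$, and let $H_j$ be the set of tasks high for $j$. Apart from an error bounded by (3), the number of misplaced men is at most
$$\sum_j\xi_j(H_j)^2\le\sum_j\zeta_j(H_j)+4\sum_j\mathrm{KL}(\zeta_j\|\xi_j).$$

The chain is chosen at time $q$. By (2), $\sum_j\zeta_j(H_j)$ is at most the conditional expectation of $\sum_Rs_{S_r}(R)$. By Lemma 3(a), and since $\sum_R s_{S_q}(R)\le|S_q|$, this exceeds $\sum_Rs_{S_q}(R)$ by an amount whose expectation is $\lesssim m\delta+n\,e(q,\delta)$. Lemma 2 and (4) now give

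$$\mathbf E\,D(\hat b,S_q)\lesssim\eta N+\sqrt{nN}+m\delta+n\,e(q,\delta).\tag{5}$$

*Step 2: one task per man.* Condition also on $\hat b$. Put $y=y^{\hat b,S_q}$ and $\theta_j=1-y_j(\hat b_j)$. By (5), $\sum_j\theta_j$ is within the required bound in expectation.

If $b_j=b_j'$, let $a_j^*=b_j$. Otherwise put $z_j=y_j(b_j')$ and $\pi_j=\mathbf Ez_j$, naming the two tasks so that $\pi_j\le1/2$. Independently for each such man, let $a^*_j=b_j'$ with probability $\pi_j$, and $a_j^*=b_j$ otherwise. Since $a^*_j\in\hat b_j$, we have $\mathbf E|a^*-a|\le2N$.

By Lemma 2, (2) and (3), it remains to bound the expectation of $\max_h\sum_j k_j$, where
$$k_j=\Pr(a_j^*\text{ is high for }j)-\big(\langle y_j,h\rangle-\min_{\Gamma_j}h\big).$$

If $h(b_j)=h(b_j')$, then $k_j\le\theta_j$. Otherwise let the two heights differ by $g_j\ge1$, and let $P_j\geq\pi_j$ be the probability that $a_j^*$ is the higher of the two tasks. Whether or not the lower task minimizes $h$ on $\Gamma_j$,
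$$k_j\le\theta_j+P_j-g_j\,y_j(\text{higher task}).$$
Put $Q_j=z_j$ if $b'_j$ is the higher task, and $Q_j=1-z_j$ if not. Then $y_j(\text{higher task})\ge Q_j-\theta_j$. Thus for every $g$ with $1\le g\le g_j$,

$$k_j\le(1+g)\theta_j+g(P_j-Q_j)-(g-1)\pi_j .\tag{6}$$

Taking $g=1$, we have in all cases

$$k_j\le2\theta_j+\pi_j+z_j.\tag{7}$$

The men with $\pi_j<1/m$ are disposed of by (7), since their terms $\pi_j+z_j$ have expected sum at most 2. Regard each remaining man with $b_j\ne b_j'$ as an edge $b_jb_j'$ of weight $\pi_j$. The *volume* of a set of tasks is the sum of their weighted degrees.

These edges can be divided into groups with two properties. Each task meets $O(\log m)$ groups. Within a group, every cut has weight at least $\varphi$ times the volume of its smaller side, where $1/\varphi=O(\log m)$.

This is the usual expander decomposition [7]. Split the graph repeatedly along cuts which violate the condition, charging each cut to its side of smaller volume. A task is charged only when the volume of its piece is halved, so at most half the weight is cut. The final pieces are groups, and the process is repeated on the cut edges. The groups depend on neither $S_q$ nor $h$.

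For a group $G$, put
$$\Delta_G=\sum_i\Big(\Big|\sum_{j\in G,\ b_j'=i}(z_j-\pi_j)\Big|+\Big|\sum_{j\in G,\ b_j=i}(z_j-\pi_j)\Big|\Big).$$
We claim that for every $h$,

$$\sum_{j\in G}k_j\lesssim\Delta_G+\sum_{j\in G}\theta_j.\tag{8}$$

Let $\mu$ be a median of $h$ with respect to volume in $G$. Let $v(t)$ be the volume of $\{h>t\}$, and let $w=\lceil4/\varphi\rceil$. Take the first $t$ among $\mu,\mu+w,\mu+2w,\dots$ with $v(t+w)\ge v(t)/2$, and put $t^+=t+w$. Nonzero volumes lie between $1/m$ and $m$, so $t^+-\mu\lesssim1$.

Each of the $w$ cuts $\{h>t\},\dots,\{h>t^+-1\}$ has weight at least $\varphi v(t^+)$. The edges which cross any of them weigh at most $v(t)\le2v(t^+)$ in all. So if edge $j$ crosses $n_j$ of these cuts, then
$$\sum_j\pi_j(n_j-1)^+\ge2v(t^+).$$

Choose $t^-\le\mu$ symmetrically. Let $\psi$ be $h$ truncated to $[t^-,t^+]$, and put $g_j'=|\psi(b_j')-\psi(b_j)|$. Let $O$ be the set of tasks with height outside $[t^-,t^+]$. Adding the estimates for the two sides gives

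$$\sum_{j\in G}\pi_j(g_j'-1)^+\ge2\,\mathrm{vol}(O).\tag{12}$$

For edges with $g'_j\ge1$, use (6) with $g=g_j'$. The middle terms sum to
$$\sum_{j\in G}(\pi_j-z_j)\big(\psi(b_j')-\psi(b_j)\big)\le(t^+-t^-)\Delta_G .$$
An edge with $g_j'=0$ either has ends of equal height, so that $k_j\le\theta_j$, or has an end in $O$. For the latter edges use (7). Their terms $\pi_j+z_j$ sum to at most $2\,\mathrm{vol}(O)+\Delta_G$, and (12) cancels the volume against the last terms of (6). This proves (8).

Finally, by Lemma 1 and the Efron–Stein inequality, any sum $\sum_jy_j(i)$ over a fixed set of men has variance at most the conditional expected number of arrivals in $(p,q]$. The mean of this number is at most $m\delta$. This controls the first inner sum in $\Delta_G$. It also controls the second, up to terms in $\theta_j$, because $z_j=1-y_j(b_j)-\theta_j$. Hence
$$\mathbf E\sum_G\Delta_G\lesssim n\sqrt{m\delta}+\mathbf E\sum_j\theta_j .$$
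With (5) and (8), this proves the lemma. ∎

We now iterate. Put $\gamma=1/(4\sqrt n)$ and suppose $1/m\le T\le\gamma/2$. The *windows* are the intervals $[p_w,p_w+T)$, where $p_w=\gamma+wT<1-\gamma$ and $w=0,1,\dots$. Put
$$S^w=S_{p_w+2T},\qquad e_w=e(p_w,T),\qquad \mathcal B=m\sqrt n+n\sqrt{m/T}+n^{3/2}\sqrt m.$$
Note that $\sum_w(ne_w+mT)\lesssim\mathcal B$.

LEMMA 5. There are assignments $a^w$ of $U$, with $a^w$ chosen at time $p_w$, such that

$$\mathbf E\Big[\sum_wD(a^w,S^w)+\sum_{w\ge1}|a^w-a^{w-1}|\Big]\lesssim m^\varepsilon\mathcal B.\tag{9}$$

Suppose further that at each arrival time $\tau$ a set $C$ as in Lemma 2 is chosen for $S_\tau$. Write $y^w=y^{a^w,S^w}$. Then with high probability, whenever $\tau$ lies in window $w$,

$$D_C(a^w,S_\tau)\lesssim\sum_{j\in S_\tau[C]}\big(1-y_j^w(a_j^w)\big)+|C|e_w+\frac T\tau|S_\tau[C]|.\tag{10}$$

Proof. Let $K=\lceil m^{\varepsilon/3}\rceil$ and $T_s=K^sT$. Let $\sigma$ be the largest index with $T_\sigma\le\gamma/2$, so that $\sigma\le3/\varepsilon$. For each $s\le\sigma$ form windows of length $T_s$ in the same way as above. Each window $[p,p+T_s)$ will have an anchor, chosen at time $p$. Let $\mathcal N_s$ be the sum, over these windows, of the expected distance from the anchor to $S_{p+2T_s}$.

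At stage $\sigma$ use one fixed assignment throughout. Then $\mathcal N_\sigma=O(m/T_\sigma)=O(Km\sqrt n)$.

A window of stage $s-1$ starting at $p$ lies in a window of stage $s$ starting at some $p^0$. Obtain its anchor from that of the larger window by Lemma 4, with
$$q=p+2T_{s-1},\qquad r=p^0+2T_s,\qquad\delta=2T_s .$$
Here $\eta\le2/K$ and $q(1-q)\ge p(1-p)/2$. Also $\sqrt{nN}\le N/K+nK$, and each larger window contains at most $K$ smaller ones. Summing over the windows,
$$\mathcal N_{s-1}\lesssim\mathcal N_s+K^2\mathcal B .$$
The number of stages is bounded, so every $\mathcal N_s\lesssim K^2\mathcal B$. By the triangle inequality, the expected total change of the anchors at stage $s-1$ exceeds that at stage $s$ by at most $4K\mathcal N_s$. This gives (9).

For (10), take the chain of Lemma 2. A misplaced man satisfies
$$1\le\big(1-y^w_j(a_j^w)\big)+y_j^w(\text{tasks high for }j).$$
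By (2), $u$ is therefore at most the first term on the right of (10) plus $\sum_Rs_{S^w}(R)$. Apply Lemma 3(a), with $\delta=2T$, to each of the at most $|C|$ sets $R$, and use $\sum_Rs_{S_\tau}(R)\le|S_\tau[C]|$. ∎

## §4. THE ALGORITHMS

Suppose all tasks have the same concave output $f$. The *level* of task $i$ is $\lfloor\alpha_i\rfloor$, and the level of a man is the least level of his tasks. Write $V_x(S)=\{i:\alpha_i(S)\ge x\}$.

Call an assignment *even* if every man is on a task of his own level, and every task of level $x$ holds $x$ or $x+1$ men. Even assignments exist, by rounding a balanced flow. They are optimal: if $f$ is interpolated linearly between integers, their output equals $\sum_if(\alpha_i)$.

Let a man of level $x$ arrive. By (1), $\Phi(x)$ rises by 1. On the other hand $\Phi(x+1)$ is unchanged, because he is confined to no maximizer and the values in (1) are integers. By Lemma 1, only loads of level $x$ change, and none passes $x+1$.

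The set $C$ of tasks whose loads now reach $x+1$ is said to be *promoted*. It is the difference of two upper sets with slack zero, namely the new and the old $V_{x+1}$. Exactly $(x+1)|C|$ men, those of $S[C]$, are promoted with it.

Suppose an even assignment is extended by a transfer which stays on tasks of level $x$ and ends at one holding $x$ men. The promoted men must then fill $C$ exactly. So the new assignment is again even.

THEOREM 1. Let all $n$ tasks have the same concave output, let the qualifications of the $m$ men be arbitrary, and let $\varepsilon>0$. Take the men in uniformly random order. With knowledge of the order one can choose optimal assignments of the first $k$ men, $1\le k\le m$, each obtained from the preceding one by a single transfer, so that the expected number of moves is

$$O\big(m^\varepsilon\min\{m\sqrt n+n^{3/2}\sqrt m,\ m^{7/5}\}\big).\tag{11}$$

The constant depends only on $\varepsilon$.

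Proof. Arrivals before time $1/m$ cost at most $m$ moves in expectation. Cover the remaining time by $O(\log m)$ intervals of the form $[P,2P]$. For one such interval, condition on $S_{2P}$, call this set $U$, and rescale time. It then suffices to treat the times $[1/2,1]$, starting from any even assignment.

*Targets.* Give each man a target task for every level which he holds.

- For each promotion of a set $C$ from level $x$, choose an assignment of the promoted men to $C$ with $x+1$ men on each task. This gives their targets for level $x$.
- For his final level, a man's target is his task in a fixed even assignment of $U$.

At most $x+1$ men have any one task as their target for level $x$. While a man has level $x$, so does his target.

When a man of level $x$ arrives, send him to his target. If that task already holds $x+1$ men, one of them has a different target for level $x$. Send that man to his target, and continue. Each step puts one more man on his target, so the walk ends at a task which held $x$ men. Deleting its circuits leaves a transfer, and the assignment remains even.

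Every move takes a man to his current target. In particular he moves at most once on each level, and level 0 costs at most $m$ moves. Divide the other levels into $O(\log m)$ ranges $X\le x<2X$. A range costs at most $mX$ moves, whatever the targets. We now choose the targets for one range so as to do better.

*Choice of targets.* All tasks which reach level $X$ lie in $V=V_X(U)$, and $n'=|V|\le\min\{n,m/X\}$. Restrict the problem to $V$ and the men confined to it. By the monotonicity in Lemma 1, this changes no load which is at least $X$, and it raises no other load.

If $X<8\sqrt{n'}$, the bound $mX$ is already $O(m\sqrt{n'})$. Otherwise apply Lemma 5 to the restricted problem, with $n'$ in place of $n$ and $T=1/X$. Since $n'X\le m$,
$$\mathcal B=O\big(m\sqrt{n'}+n'^{3/2}\sqrt m\big).$$
For a promotion of $C$ at time $\tau$ in window $w$, choose targets which differ from $a^w$ on as few men as possible. The loads on $C$ are integers, so this number is $D_C(a^w,S_\tau)$.

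Transfers in the range move at most $n'$ men each. Those after time $1-\gamma$ therefore cost at most $\gamma mn'\le m\sqrt{n'}$ in expectation.

Consider the moves in this range during $[1/2,1-\gamma]$. A man makes at most one more move than he has changes of target. Every one of his targets but the last comes from a promotion in this period. If two successive such targets differ, then one of them differs from the anchor at the time of its promotion, or else the anchor has changed. So the number of moves is at most
$$2m+2\sum_{\text{promotions}}D_C(a^w,S_\tau)+\sum_w|a^w-a^{w-1}|.$$

By Lemma 3(b), with high probability each task and each man takes part in $\lesssim1$ promotions of this range in each window. By (10), the promotions in window $w$ then contribute $\lesssim D(a^w,S^w)+n'e_w+mT$. By (9), the range costs $\lesssim m^\varepsilon\mathcal B$ in expectation.

Since $n'\le n$, this gives the first bound in (11). For the second, use the bound $mX$ when $X\le m^{2/5}$. When $X>m^{2/5}$ we have $n'\le m^{3/5}$, so $\mathcal B=O(m^{7/5})$. The logarithms are absorbed by changing $\varepsilon$. ∎

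The targets depend on later arrivals, but the anchors do not. For the criterion of [1] this yields an on-line algorithm. The averaging argument below is that of [3]. The device of charging nothing for a return to the anchor resembles the net cost of Raghvendra [8].

THEOREM 2. Let the qualifications be arbitrary and known in advance, and let the men be revealed one at a time in uniformly random order. For each $\varepsilon>0$, a randomized on-line algorithm keeps the largest load minimal after every arrival, with expected number of moves bounded by (11).

Proof. The algorithm generates the arrival times itself. Let $L=\max_i\alpha_i(U)$. We use the algorithm of [1], which makes $\lesssim m\lceil L\rceil$ moves, when $L<4$.

Otherwise put $V=V_{\lfloor L/2\rfloor}(U)$ and $n'=|V|\le\min\{n,3m/L\}$. We again use the algorithm of [1] if $L\le8\sqrt{n'}\log^2m$, or if $L\le m^{2/5}$ and the second term of (11) is the smaller. In the remaining cases it suffices to obtain $\lesssim m^\varepsilon(m\sqrt{n'}+n'^{3/2}\sqrt m)$ moves.

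Fix an even assignment $a^\circ$ of $U$. Up to time $(\log^2m)/L$ the optimal load is $\lesssim1$ with high probability, and the algorithm of [1] makes $\lesssim m$ moves. At that time we rearrange all the men, at a cost of at most $m$.

From then on, the men not confined to $V$ are placed by $a^\circ$, outside $V$. With high probability, at every later time $p$ their loads are at most $0.6pL$, while the men confined to $V$ require a load of at least $0.9pL$. Should this ever fail, we finish with arbitrary optimal assignments. So only the problem restricted to $V$ remains.

Apply Lemma 5 to this problem with $T=1/L$. Outside the windows use arbitrary transfers, at expected cost $O(m\sqrt{n'})$.

A *segment* is a maximal run of arrivals in one window after each of which the optimal largest load has the same value $c$. With high probability $a^\circ$ gives each task $\lesssim1$ of the men arriving in any window, so each window has $\lesssim1$ segments. The first man of a segment is inserted by an arbitrary transfer which keeps all loads at most $c$. These transfers cost $\lesssim n'L=O(m)$ in all.

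Call a move *paid* if it ends at a task other than the man's current anchor. Insert every other man of the segment by a transfer which ends at a task with load below $c$ and has the fewest paid moves. An unpaid move, other than a first placement, reduces the number of men away from their anchors. Thus, apart from the costs already counted, the total number of moves is at most $O(m)$, plus the changes of anchor, plus twice the paid moves.

Let $S_\tau$ be the set of men present at the end of the segment. By integrality of flows it has an assignment with loads at most $c$ which differs from $a^w$ on at most $D(a^w,S_\tau)$ men.

Suppose $t$ men of the segment are still to come. The difference between this assignment and the current one contains a permissible transfer for each of them, and no two of these transfers move the same man. Together they have at most $D(a^w,S_\tau)$ paid moves. Given the past, the sorted list of arrival times, the set $S_\tau$ and the order after it, the next man is uniform among the $t$. His transfer therefore has at most $D(a^w,S_\tau)/t$ paid moves in expectation.

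Summing over $t$ costs a factor $O(\log m)$. Now apply (10), with $C$ the set of all tasks, and then (9). ∎

## §5. THREE EXAMPLES

Our three examples share one set of qualifications. Let $n$ be even and let $m=nL$ with $L$ even. Form $2n$ classes of $L/2$ men. Class $2i-1$ qualifies for tasks $i-1$ and $i$, and class $2i$ for tasks $i$ and $i+1$, nonexistent tasks being ignored. The first example is in the spirit of the lower bound in [1]. The third is a target-assignment problem of the kind treated in [9; §4].

THEOREM 3. There are constants $c_0,C_0>0$ such that the following holds for these qualifications whenever $n\ge C_0$ and $m\ge C_0n^2$. Consider any sequence of optimal assignments of the first $k$ men, $1\le k\le m$, chosen with full knowledge of the order.

(i) If the tasks have a common strictly concave output, or if the largest load is to be minimized, some order forces at least $c_0mn$ moves.

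(ii) Under either criterion in (i), a random order forces at least $c_0m\sqrt n$ moves in expectation.

(iii) Let $f_i(k)=v_i(1-\beta^k)$, where $0<\beta<1$ and $v_1>\dots>v_n>\beta v_1>0$. Then a random order forces at least $c_0mn$ moves in expectation.

Proof. Let $N_k(t)$ be the number of the first $k$ men who belong to classes $1,\dots,t$. Integral loads $r_1,\dots,r_n$ with sum $k$ are attainable exactly when
$$N_k(2i-1)\le r_1+\dots+r_i\le N_k(2i+1)\qquad(1\le i<n).$$
In that case exactly
$$u_i=r_1+\dots+r_i-N_k(2i-1)$$
of the men qualified for both $i$ and $i+1$ are on task $i$. Each unit of change in $u_i$ requires a move of one of these men, and different values of $i$ concern different men.

For $k\ge m/2$, call $k$ *good* if $|N_k(t)-kt/2n|\le L/8$ for all $t$. If $k$ is good, the conditions above hold for any loads whose partial sums are within $L/8$ of $ki/n$. In random order, Kolmogorov's inequality for sampling without replacement shows that a given $k$ fails to be good with probability $O(m/L^2)=O(1/C_0)$.

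Under the criteria of (i), if $k=xn$ is good then every optimal assignment has all loads equal to $x$. Suppose $k$ and $k+n$ are both good, and that $H_i$ of the intervening men belong to classes $1,\dots,2i-1$. Then these $n$ steps require at least $\sum_{i<n}|i-H_i|$ moves.

For (i), take the men in rounds, each round consisting of one man from every class in the order of the classes. Every $k\ge m/2$ is good. In the first half of a round, $H_i=2i-1$ for $i\le n/2$. So each of the last $\lfloor L/4\rfloor$ rounds costs $\Omega(n^2)$ moves.

For (ii), $H_i$ is hypergeometric with mean $i-\frac12$. When $n/4\le i\le3n/4$ its variance is of order $n$, so $\mathbf E|i-H_i|=\Omega(\sqrt n)$, while $\mathbf E(i-H_i)^2\le n$. By the Cauchy–Schwarz inequality, discarding the event that $k$ or $k+n$ is not good loses only $O(\sqrt{n/C_0})$. Hence each of the last $L/2$ runs of $n$ steps costs $\Omega(n^{3/2})$ moves in expectation.

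For (iii), the marginal outputs $v_i(1-\beta)\beta^x$ decrease strictly when listed by $x$ and then by $i$. The loads obtained by dealing the men to tasks $1,\dots,n$ in rotation are therefore the only optimal ones whenever they are attainable. They are attainable for every good $k$, since $n\le L/8$.

Compare $k=xn$ with $k+n/2$, and let $n/4\le i\le n/2$. If both values are good, $r_1+\dots+r_i$ rises by $i$. The expected rise in $N_k(2i-1)$ is at most $i/2$. So the expected number of moves forced by the change in $u_i$ is at least $i/2-O(n/C_0)=\Omega(n)$. Each of the last $L/2$ runs thus costs $\Omega(n^2)$ moves in expectation. ∎

When $m\ge n^2$, the bound (11) is $O(m^{1+\varepsilon}\sqrt n)$. Part (ii) therefore shows that Theorems 1 and 2 are best possible in the range of Theorem 3, apart from the factor $m^\varepsilon$. Taking $m$ proportional to $n^2$ gives the lower exponent $5/4$ stated in §1.

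Part (iii) holds however close together the values $v_i$ may be. Walkup and MacLaren observed for their quota model that ranking the tasks by priority costs no output [9; Theorem 2]. Here, for $m$ polynomial in $n$, an arbitrarily slight ranking of otherwise equal targets multiplies the number of moves by $n^{1/2-o(1)}$, and so cancels the advantage of the random order.

## REFERENCES

[1] A. Bernstein, J. Holm and E. Rotenberg, "Online bipartite matching with amortized $O(\log^2n)$ replacements," Journal of the ACM, 66 (2019). Theorem numbers refer to arXiv:1707.06063.

[2] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford (2013).

[3] K. Chaudhuri, C. Daskalakis, R. D. Kleinberg and H. Lin, "Online bipartite perfect matching with augmentations," Proceedings of IEEE INFOCOM (2009).

[4] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," Mathematics of Operations Research, 5 (1980), pp. 186–196.

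[5] A. Gupta, A. Kumar and C. Stein, "Maintaining assignments online: matching, scheduling, and flows," Proceedings of SODA (2014).

[6] N. J. A. Harvey, R. E. Ladner, L. Lovász and T. Tamir, "Semi-matchings for bipartite graphs and load balancing," Journal of Algorithms, 59 (2006), pp. 53–78.

[7] R. Kannan, S. Vempala and A. Vetta, "On clusterings: good, bad and spectral," Journal of the ACM, 51 (2004), pp. 497–515.

[8] S. Raghvendra, "A robust and optimal online algorithm for minimum metric bipartite matching," Proceedings of APPROX (2016).

[9] D. W. Walkup and M. D. MacLaren, "A multiple-assignment problem," Mathematical Note No. 347, Boeing Scientific Research Laboratories (1964).
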